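# Merging causally equivalent pasts can erase the quantum memory advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest classical predictive model of a stochastic process stores one memory state for each class of pasts with identical futures. The *causal state correspondence* asserts that the simplest quantum model may do the same. We show that, for exact models over large finite alphabets, this rule can cost almost the whole quantum advantage.

There are finite-state processes for which every pure-state model obeying the rule saves arbitrarily little entropy, while a pure-state model breaking it saves three eighths of an arbitrarily large classical memory. In the single-shot setting the rule can raise the memory from $O(\log n)$ to $\Omega(n)$ qubits, even if mixed states are allowed. For processes with inputs the same exponential loss occurs in von Neumann entropy, again even with mixed states. Finally, for pure-state models of finite-state processes without inputs, the correspondence holds in general for the Rényi entropy of order $\alpha$ exactly when $\alpha\in\{2,3,\dots,\infty\}$.

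---

Computational mechanics starts from a simple rule: two pasts that predict the same future should be stored as the same memory state. The resulting classes of pasts are the *causal states*. Their entropy $C_\mu$, the statistical complexity, is the least memory used by any classical predictive model [1,2]. Quantum models can use less, because they can store different causal states non-orthogonally [3–5].

Suen, Thompson, Garner, Vedral and Gu [6] defined the quantum statistical complexity $C_q$ by minimising over all pure-state quantum models, and evaluated it for the nearest-neighbour Ising chain. Their first step was a general lemma, the causal state correspondence, which says that some optimal quantum model obeys the classical rule. For a finite-state process this turns a search over functions of the infinite past into a finite-dimensional problem.

The lemma was used again in Ref. [7] and extended to processes with inputs in Ref. [8, Theorem 1]. It is now sometimes built into the definition of $C_q$ [9]. The improved models of Refs. [10,11], which exploit phases, also keep one memory state per causal state. Classical generators can beat $C_\mu$ by making the memory a *random* function of the past [12], but the models of Ref. [6] have no such freedom: the past determines a pure state.

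Here we show how badly the correspondence can fail within that class, and determine the memory measures for which it holds. A quantum memory may contain information that has become irrelevant but cannot be erased without damaging the rest. To be able to erase it, a model must store more beforehand, and sometimes exponentially more. The evaluation of $C_q$ for the Ising chain is unaffected.

**Framework.** We consider stationary processes generated by an irreducible machine with finitely many states and symbols. In state $s$ the machine emits $x$ with probability $P(x|s)$ and moves to a state $sx$ determined by $s$ and $x$. The past $\overleftarrow{x}$ almost surely determines the machine state. We call such a process *finite-state*. Pasts that lead to the same machine state belong to the same causal state.

**Definition 1 (Quantum models).** A model consists of a measurable map $f$ from pasts to density operators on a separable Hilbert space, and completely positive maps $\mathcal M_x$ with trace-preserving sum, such that almost surely
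$$\mathcal M_x\big(f(\overleftarrow x)\big)=P(x|\overleftarrow x)\,f(\overleftarrow x x).\tag{1}$$
It is *pure* if every $f(\overleftarrow x)$ is a pure state. It is *reduced* if $f(\overleftarrow x)$ depends only on the causal state of $\overleftarrow x$.

Pure models are the quantum models of Ref. [6]. Let $\rho=\mathbb E f(\overleftarrow X)$ be the stationary memory state, and let $H_\alpha(\rho)=(1-\alpha)^{-1}\log\operatorname{Tr}\rho^\alpha$, with logarithms to base two. The limit $H=H_1$ is the von Neumann entropy. The single-shot memory $H_0$ is the logarithm of the model's *dimension*, $\operatorname{rank}\rho$.

**Definition 2 (Complexities).** $C_q^{(\alpha)}$ is the infimum of $H_\alpha(\rho)$ over pure models, and $C_r^{(\alpha)}$ is the infimum over pure reduced models. We omit the superscript when $\alpha=1$.

Thus $C_q\le C_r\le C_\mu$, and the correspondence asserts that $C_q=C_r$.

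In an *input–output process* [8,14], the machine's transitions also depend on an input supplied at each step. Two histories are causally equivalent if they give the same output statistics for all future inputs. A model has one family $\{\mathcal M_x\}$ per input and must satisfy (1) for every input. Both $\rho$ and $C_\mu$ are evaluated under a specified input distribution.

**Where the correspondence breaks.** The argument of Ref. [6] uses concavity of the entropy to select one representative memory state for each causal state. Each representative does generate the correct future. After one output, however, it need not evolve into the representative selected for the next causal state. The update condition (1) can therefore fail.

For a first-order Markov chain, such as the nearest-neighbour Ising chain, this is harmless. The output identifies the next causal state, so the model can prepare its representative afresh. In general the output does not identify that state.

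**Hiding phases from a model.** A *pattern* is a list of sets $E_1,\dots,E_N$ of a common size $k$, with a phase $\theta_{ay}$ of modulus one for each $y\in E_a$. It defines two $N\times N$ density matrices,
$$G^+_{aa'}=\frac{|E_a\cap E_{a'}|}{kN},\qquad G^\theta_{aa'}=\frac1{kN}\sum_{y\in E_a\cap E_{a'}}\overline{\theta_{ay}}\,\theta_{a'y}.$$
These are the normalised Gram matrices of the uniform superpositions over the sets, without and with phases. The first lemma builds a process in which only an unreduced pure model can profit from the phases.

**Lemma 1 (Scrambling).** *For every pattern, every $0<\alpha<\infty$ and every $\varepsilon>0$, there is a finite-state process with*
$$C_\mu\le\log N+\varepsilon,\qquad C_r^{(\alpha)}\ge H_\alpha(G^+)-\varepsilon,\qquad C_q^{(\alpha)}\le H_\alpha(G^\theta)+\varepsilon .$$

The process announces a set, waits, announces a random permutation, and emits a random element of the permuted set. After the permutation, the causal state is the permuted set alone. A reduced model must choose its phases without knowing where each element came from.

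Smaller overlaps can give smaller entropy [13], and phases can help already on three-state chains [10]. The second lemma amplifies such a three-state effect by random linear hashing.

**Lemma 2 (An advantage due only to phases).** *For every $\varepsilon>0$ there are patterns with $N$ arbitrarily large such that*
$$H(G^+)\ge\log N-\varepsilon,\qquad H(G^\theta)\le0.624\log N .$$

These lemmas give the first part of our main theorem. All proofs are in the technical appendix.

**Central Result.**

1. *(Entropy.) For every $\varepsilon>0$ there are finite-state processes with $C_\mu$ arbitrarily large such that*
$$C_r\ge C_\mu-\varepsilon,\qquad C_q\le\tfrac58\,C_\mu .$$

2. *(Single-shot memory.) For every $n\ge9$ there is a finite-alphabet process of Markov order two with a pure model of dimension at most $4n^2+1$. Every reduced model of it, pure or mixed, has dimension at least $2^{n+1}/n$.*

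3. *(Entropy with inputs.) For infinitely many $n$ there are a finite-state input–output process and an i.i.d. input distribution with $C_\mu\le n+3$, such that every reduced model, pure or mixed, has $H(\rho)\ge n-4$. The process has a pure model of dimension at most $2n^3$, and hence of entropy at most $3\log n+1$.*

Part 1 applies in particular to the constructions of Refs. [3–5,10], however their phases are optimised.

The small models in parts 2 and 3 store quantum fingerprints [15]. For part 2, symmetrisation [16] shows that the state of a small reduced model is a low-degree polynomial in the causal state. This polynomial must lose rank on all $2^n$ facets of a cross-polytope. Counting facets against algebraic degree is an idea from the theory of semidefinite lifts [17].

In part 3, a short label becomes irrelevant when two $n$-bit inputs are equal. A reduced model must then forget the label, and so must test equality without ever raising a false alarm. A fooling-set argument, of the kind used in Ref. [18], shows that this needs nearly all $n$ bits. Requiring equivalent preparations to have identical representations is analogous to preparation noncontextuality [19].

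**Spin chains.** The entropy gap does not depend on forbidden sequences or long waiting times.

**Corollary.** *There are finite-alphabet Markov chains of order two, with all transition probabilities positive, for which $C_r-C_q$ is arbitrarily large.*

Each is the Gibbs state, at unit temperature, of a spin chain with the three-site Hamiltonian $-\sum_k\ln P(x_{k+1}|x_{k-1}x_k)$. The number of spin values grows with the gap. The correspondence thus holds at Markov order one and fails without bound at order two.

**Other measures of memory.** The same tools settle every Rényi order.

**Theorem (Range of validity).** *Let $0\le\alpha\le\infty$. Then $C_q^{(\alpha)}=C_r^{(\alpha)}$ for all finite-state processes without inputs if and only if $\alpha\in\{2,3,\dots,\infty\}$.*

The special role of the integers reflects the classical fact that entrywise domination of matrices controls Schatten norms at even exponents, but not in general [20].

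**Discussion.** A classical observer loses nothing by first forming the causal states and then deciding how to store them. A quantum observer can lose almost the whole advantage in that first step. Lower bounds derived with one memory state per causal state are therefore bounds on reduced models only, unless a separate argument extends them. Part 3 shows that the one-to-one clause of Ref. [8, Theorem 1] can be wrong by an exponential amount. The explicit models in the cited papers remain valid upper bounds.

Our results concern exact simulation and use large alphabets. Part 1 compares pure models, as the definition of $C_q$ does. Its proof needs purity, since a mixed model can forget the phases by measuring early. We do not know whether the *ratio* $C_r/C_q$ is bounded for processes without inputs.

---

## TECHNICAL APPENDIX

**Preliminaries.** Write $[n]=\{1,\dots,n\}$. A uniform mixture of $N$ unit vectors has the same nonzero spectrum as their Gram matrix divided by $N$.

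A *correlation matrix* is a Gram matrix of unit vectors. Correlation matrices are closed under averaging and under the entrywise product $\circ$. If $C$ is one and $X$ is a density matrix, the spectrum of $X$ majorises that of $X\circ C$ [21]. Hence
$$H_\alpha(X\circ C)\ge H_\alpha(X).\tag{2}$$

The operators $\Pi_x=\mathcal M_x^\dagger(\mathbb 1)$ form a measurement, and $\Pi_x$ annihilates any state from which $x$ has probability zero. So states with disjoint sets of possible next outputs have orthogonal supports. We also use the standard inequalities of Fannes, Holevo and Fano [22].

**Proof of Lemma 1 (Scrambling).**

*The process.* Fix an integer $t\ge1$ and a set $Z$ of $t$ new elements. Put
$$F_a=(E_a\times[t^2])\cup Z,\qquad \kappa=|F_a|=kt^2+t .$$
Let $W$ be any finite set containing all the $F_a$, and let $K=|W|$. Extend the phases by $\theta_{a,(y,i)}=\theta_{ay}$, and by $\theta_{aw}=1$ for $w\in Z$.

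Fix $0<\eta\le1$. The machine has an idle state $*$, a state for each $a\in[N]$, and a state for each $\kappa$-element set $F\subset W$.

- From $*$, it emits a uniform $a\in[N]$ and moves to $a$.
- From $a$, with probability $1-\eta$ it emits a blank $\square$ and stays. Otherwise it emits a uniform permutation $\pi$ of $W$ and moves to $\pi F_a$.
- From $F$, it emits a uniform $w\in F$ and moves to $*$.

The four kinds of symbol are distinct. The three stages have stationary weights proportional to $\eta,1,\eta$, and the state is uniform within each stage. For every model, therefore,
$$\rho=\frac{\eta\rho_0\oplus\rho_1\oplus\eta\rho_2}{1+2\eta},\tag{3}$$
where $\rho_0,\rho_1,\rho_2$ are the average memory states in the three stages.

*An unreduced model.* Use the space $\mathbb C\oplus\mathbb C^W\oplus\mathbb C^W$, with one summand per stage. After emitting $a$, prepare
$$|u_a\rangle=\kappa^{-1/2}\sum_{w\in F_a}\theta_{aw}|w\rangle .$$
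On a blank, do nothing. On emitting $\pi$, which is chosen independently of the stored vector, apply the permutation unitary $U_\pi$ and move to the last summand. Then measure $w$ and reset. This is a pure model. As $t\to\infty$ we have $\langle u_a|u_{a'}\rangle\to NG^\theta_{aa'}$, so
$$H_\alpha(\rho_1)\to H_\alpha(G^\theta).\tag{4}$$

*Reduced models.* Consider any pure model with one vector per machine state. This includes every pure reduced model. Call the vectors of the last two stages $\psi_a$ and $\phi_F$.

For $w\in F$, the vector $\sqrt{\kappa\Pi_w}\,\phi_F$ has unit length. For $w\in F\cap F'$, let $c_w(F,F')=\kappa\langle\phi_F|\Pi_w|\phi_{F'}\rangle$ be the inner product of two such vectors. Then
$$\langle\phi_F|\phi_{F'}\rangle=\frac1\kappa\sum_{w\in F\cap F'}c_w(F,F').\tag{5}$$
For each permutation $\pi$, define
$$\Gamma^\pi_{aa'}=\langle\phi_{\pi F_a}|\phi_{\pi F_{a'}}\rangle,\qquad A^\pi_{aa'}=\frac1t\sum_{w\in\pi Z}c_w(\pi F_a,\pi F_{a'}).$$
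Each $w\in\pi Z$ belongs to all the sets $\pi F_a$, so $A^\pi$ is a correlation matrix.

Fix $a,a'$, take $\pi$ uniform, and condition on the pair $(\pi F_a,\pi F_{a'})$. The set $\pi Z$ is then a uniform $t$-element subset of their intersection. Thus $A^\pi_{aa'}$ is a sample mean, without replacement, of the numbers $c_w$ in (5). These have modulus at most one, so the conditional variance of $A^\pi_{aa'}$ is at most $1/t$. Also $|F_a\cap F_{a'}|/\kappa$ is within $1/t$ of $NG^+_{aa'}$. It follows that
$$\mathbb E_\pi\big|\Gamma^\pi_{aa'}-NG^+_{aa'}A^\pi_{aa'}\big|\le2t^{-1/2}.\tag{6}$$

Now consider the preceding stage. Let $L_{x,i}$ be Kraus operators for $\mathcal M_x$. If $\mathcal M_x(|\psi\rangle\langle\psi|)=p|\phi\rangle\langle\phi|$, then $L_{x,i}\psi=\sqrt p\,j_i\phi$ for some unit vector $(j_i)_i$. Insert $\sum L_{x,i}^\dagger L_{x,i}=\mathbb 1$ into $\Psi_{aa'}=\langle\psi_a|\psi_{a'}\rangle$. This gives
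$$\Psi=(1-\eta)\,\Psi\circ J^\square+\eta\,\mathbb E_\pi[\Gamma^\pi\circ J^\pi]$$
for some correlation matrices $J^\square$ and $J^\pi$. Solving entry by entry,
$$\Psi=\mathbb E_\pi[\Gamma^\pi\circ B^\pi],\qquad B^\pi=J^\pi\circ\sum_{r\ge0}\eta(1-\eta)^r(J^\square)^{\circ r}.$$
Each $B^\pi$ is a correlation matrix, and so is $C=\mathbb E_\pi[A^\pi\circ B^\pi]$.

By (6), the density matrices $\Psi/N$ and $G^+\circ C$ differ by at most $2t^{-1/2}/N$ in each entry. For $\alpha>0$, $H_\alpha$ is uniformly continuous on density matrices of a fixed dimension. Together with (2), this gives
$$H_\alpha(\rho_1)=H_\alpha(\Psi/N)\ge H_\alpha(G^+)-o(1)\qquad(t\to\infty).\tag{7}$$
The error is uniform in the model, in $\eta$ and in $K$.

*Choice of parameters.* Fix $t$ so that the errors in (4) and (7) are below $\varepsilon/2$, and fix $W$. All the models just considered have dimension bounded independently of $\eta$. By (3), $H_\alpha(\rho)-H_\alpha(\rho_1)\to0$ uniformly as $\eta\to0$. The entropy of the machine state bounds $C_\mu$ from above and tends to $\log N$. A small enough $\eta$ gives all three claims. ∎

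**Proof of Lemma 2 (An advantage due only to phases).** Fix a small $\gamma>0$ and let $m\to\infty$. Call a quantity *negligible* if it is $O(2^{-cm})$ for some $c>0$. Let $Y=\mathbb F_3^\ell$, where $\ell$ is least such that $|Y|\ge2^{(1+\gamma)m}$. Choose a uniformly random linear map $h:\mathbb F_3^m\to Y$, and define
$$g^\pm(y)=\sum_{z\in\{0,1\}^m:\ hz=y}(\pm1)^{|z|},$$
where $|z|$ is the number of ones in $z$. We estimate three expectations.

First, two distinct strings collide under $h$ with probability $1/|Y|$. So $\Delta=2^{-m}\sum_yg^+(y)(g^+(y)-1)$ satisfies $\mathbb E\Delta\le2^{-\gamma m}$.

Second, take the unitary Fourier transform on $Y$. With $\omega=e^{2\pi i/3}$ and $v=h^{\mathsf T}\xi$,
$$2^{-m}|\hat g^\pm(\xi)|^2=\frac{\prod_i|1\pm\omega^{v_i}|^2}{2^m|Y|}=\frac{3^m}{|Y|}\,p_\pm(v).\tag{8}$$
Here $p_+$ and $p_-$ are the product distributions on $\mathbb F_3^m$ with marginals $(\frac23,\frac16,\frac16)$ and $(0,\frac12,\frac12)$. For each $\xi\ne0$ the vector $v$ is uniform. The support $\Sigma$ of $\hat g^-$ therefore satisfies
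$$\mathbb E|\Sigma|\le|Y|(2/3)^m\le3\cdot2^{\gamma m}(4/3)^m .$$

Third, the marginal of $p_+$ has entropy $\log3-\frac13$. By Hoeffding's inequality, the set
$$V=\{v:\ p_+(v)>3^{-m}2^{(1/3+\gamma)m}\}$$
has negligible $p_+$-probability. Call $\xi$ *bad* if $\xi=0$ or $h^{\mathsf T}\xi\in V$. By (8),
$$\mathbb E\sum_{\xi\text{ bad}}2^{-m}|\hat g^+(\xi)|^2\le2^{-\gamma m}+p_+(V).$$
Every other $\xi$ has $2^{-m}|\hat g^+(\xi)|^2\le2^{-2m/3}$.

By Markov's inequality, we can fix $h$ so that each of these three quantities is at most four times the bound on its expectation.

Let $E=\{y:g^+(y)=1\}$, and let $e^\pm=|E|^{-1/2}g^\pm1_E$. We have $2^m(1-\Delta)\le|E|\le2^m$. Since $u^2\le2u(u-1)$ for integers $u\ge2$, we also have $\|g^\pm1_{Y\setminus E}\|^2\le2^{m+1}\Delta$. Hence $\|e^\pm-2^{-m/2}g^\pm\|$ is negligible. This has two consequences.

- The vector $e^-$ is negligibly far from a unit vector with Fourier support $\Sigma$.
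- The vector $e^+$ is negligibly far from a unit vector $b$ with $\max_\xi|\hat b(\xi)|^2\le2\cdot2^{-2m/3}$. To obtain $b$, delete the bad frequencies of $g^+$ and normalise.

Set $N=\lfloor2^{(2/3-\gamma)m}\rfloor$ and choose independent uniform $y_1,\dots,y_N\in Y$. Two independent translates of $b$ have mean squared overlap $\sum_\xi|\hat b(\xi)|^4\le2\cdot2^{-2m/3}$. We can therefore fix the $y_a$ so that the uniform mixture $\rho_b$ of the corresponding translates satisfies
$$\operatorname{Tr}\rho_b^2\le\frac{1+2\cdot2^{-\gamma m}}N .$$
Then $H(\rho_b)\ge H_2(\rho_b)\ge\log N-o(1)$.

Define the pattern by $E_a=E+y_a$ and $\theta_{ay}=g^-(y-y_a)$. The matrices $G^+$ and $G^\theta$ have the nonzero spectra of the mixtures of translates of $e^+$ and $e^-$. Translation preserves Fourier support. In dimension $|Y|=2^{O(m)}$, a negligible perturbation changes the entropy by $o(1)$, by Fannes' inequality. Thus
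$$H(G^+)\ge\log N-o(1),\qquad H(G^\theta)\le\big(\log\tfrac43+\gamma\big)m+O(1).$$
Since $\frac32\log\frac43<0.623$, a small enough $\gamma$ completes the proof. ∎

**Proof of the Central Result, part 1.** Apply Lemma 1 with $\alpha=1$ to a pattern from Lemma 2, using $\varepsilon/3$ in both. Then
$$\log N-\tfrac23\varepsilon\le C_r\le C_\mu\le\log N+\tfrac13\varepsilon .$$
Also $C_q\le0.624\log N+\varepsilon/3$, which is at most $\frac58C_\mu$ for large $N$. ∎

**Proof of the Central Result, part 2.**

*The process.* Let $\mathcal L=\{\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$, and call its elements letters. For $z\in\mathcal L^n$ put $\lambda(z)=\frac1n\sum_jz_j$. The process repeats three steps, each with its own alphabet.

1. Emit a uniform word $a\in\mathcal L^n$.
2. Emit a uniform tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of $\mathcal L$. Write $\pi a=(\pi_1a_1,\dots,\pi_na_n)$.
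3. Emit $y\in\{\pm1\}^n$ with probability $2^{-n}(1+y\cdot\lambda(\pi a))$.

*A small pure model.* After step 1, store $n^{-1/2}\sum_j|j\rangle|a_j\rangle$ in a space of dimension $2n^2$. In step 2, map $|j\rangle|v\rangle$ to $|j\rangle|\pi_jv\rangle$ in a second copy of that space. In step 3, measure $j$ and $v$, emit $y$ with probability $2^{-n}(1+y\cdot v)$, and reset to an idle vector. The total dimension is $4n^2+1$.

*Reduced models have low degree.* Take a reduced model of dimension $D$, and work on the support of $\rho$. We may assume $D\le2^n$. Let $\sigma_a$ be its state after step 1. Its state after step 2 has the form $\tau(\lambda(\pi a))$, because $\lambda(\pi a)$ determines the law of the future.

Let $g(z)$ be any matrix entry of $\tau(\lambda(z))$. By (1), for each $\pi$ the number $g(\pi a)$ is a linear function of $\sigma_a$. So the translates of $g$ under $\mathrm{Sym}(\mathcal L)^n$ span a space of dimension at most $D^2$.

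Functions on $\mathcal L$ split into the constants and an irreducible representation of dimension $2n-1$. Accordingly, functions on $\mathcal L^n$ split into pairwise inequivalent irreducible representations $V_J$, for $J\subset[n]$. Here $V_J$ has dimension $(2n-1)^{|J|}$, and its elements depend only on the coordinates in $J$.

If $g$ has a nonzero component in $V_J$, the span of its translates contains $V_J$. Hence $16^{|J|}\le D^2\le4^n$, so $|J|\le n/2$.

The function $g$ is also invariant under permuting positions. Averaging a function of at most $n/2$ coordinates over these permutations gives a polynomial of degree at most $n/2$ in the letter counts $\nu=(\nu_v)_{v\in\mathcal L}$. Thus $\tau(\lambda(z))=T(\nu)$, where $T$ is a Hermitian matrix polynomial of degree at most $n/2$.

*The polynomial depends only on $\lambda$.* We use an interpolation fact.

> (I) If a polynomial of degree at most $u\ge1$ vanishes at all nonnegative integer points of the hyperplane $\sum_v\nu_v=u$, then it vanishes on that hyperplane.

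Indeed, as $\mu$ ranges over these points, the polynomials $\prod_v\binom{\nu_v}{\mu_v}$ restrict to their indicator functions. Their number equals the dimension of the space of polynomials of degree at most $u$ on the hyperplane.

Let $d_i$ be the count vector of the pair $\{e_i,-e_i\}$. Such a pair contributes nothing to $\lambda$. So $T(\nu+d_i)=T(\nu+d_1)$ for all count vectors $\nu$ of sum $n-2$. By (I), the same holds for all real $\nu$ of that sum.

On the hyperplane $\sum\nu_v=n$, the polynomial $T$ is therefore periodic, and hence constant, in each direction $d_i-d_1$. These directions span the kernel of $\nu\mapsto\lambda$ among vectors of sum zero. Consequently
$$\tau(\lambda)=R(\lambda)$$
for a Hermitian matrix polynomial $R$ on $\mathbb R^n$ of degree at most $n/2$.

*The rank drops on $2^n$ hyperplanes.* Let $B_y=2^n\Pi_y\ge0$, compressed to the support of $\rho$. By (I),
$$\operatorname{Tr}[R(\lambda)B_y]=1+y\cdot\lambda\qquad\text{for all }\lambda\in\mathbb R^n.\tag{9}$$
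For words using only the letters $-y_1e_1,\dots,-y_ne_n$, this trace is zero. Both factors are then positive semidefinite, so their product is zero. Applying (I) to these $n$ letters gives
$$R(\lambda)B_y=0\qquad\text{whenever }y\cdot\lambda=-1.\tag{10}$$

Let $r\ge1$ be the maximum rank of $R$ on $\mathbb R^n$. Suppose it is attained at some $\lambda_0$ with $y\cdot\lambda_0=-1$. Relative to the range and kernel of $R(\lambda_0)$, write
$$R(\lambda_0+uy)=\begin{pmatrix}A(u)&X(u)\\X(u)^\dagger&C(u)\end{pmatrix}.$$
Here $A(0)$ is invertible of size $r$, and $X(u)=O(u)$. The rank never exceeds $r$, so $C=X^\dagger A^{-1}X=O(u^2)$ for small $u$. By (10), $B_y$ is supported on the kernel of $R(\lambda_0)$. Equation (9) now reads $nu=O(u^2)$, which is false.

Thus some $r\times r$ minor of $R$ is a nonzero polynomial that vanishes on all $2^n$ hyperplanes $y\cdot\lambda=-1$. Its degree is at least $2^n$ and at most $Dn/2$. Hence $D\ge2^{n+1}/n$. ∎

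**Proof of the Central Result, part 3.**

*The process.* Let $d\ge4$ be a power of two, and let $n=\frac d2\log d$. Let $\mathcal A$ be the set of polynomials over $\mathbb F_d$ of degree below $d/2$, so that $|\mathcal A|=2^n$. A *query* is a function $g:[n]\times\mathbb F_d\times\mathbb F_d\to\{\pm1\}$ satisfying
$$\sum_{j\in\mathbb F_d}g(i,j,0)=0\qquad\text{for every }i\in[n].\tag{11}$$
The machine states are $*$, the elements $a\in\mathcal A$, and the pairs $(i,z)\in[n]\times\mathcal A$. There are three kinds of input, with $a,b\in\mathcal A$.

- $\mathrm{load}(a)$ sends every state to $a$.
- $\mathrm{shift}(i,b)$ sends $a$ to $(i,a-b)$, and states of the other two kinds to $*$.
- $\mathrm{query}(g)$ sends every state to $*$. From $(i,z)$, it outputs $g(i,j,z(j))$ for a uniform $j\in\mathbb F_d$.

In all other cases the output is $0$. The inputs are independent, with the three kinds having probabilities $1-2/n$, $1/n$ and $1/n$, and with uniform arguments. The entropy of the machine state gives
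$$C_\mu\le\log3+n+\frac{\log n}n\le n+3 .$$

*A small pure model.* Store the three kinds of state in orthogonal subspaces, as
$$|*\rangle,\qquad d^{-1/2}\sum_j|j\rangle|a(j)\rangle,\qquad d^{-1/2}\sum_j|i\rangle|j\rangle|z(j)\rangle .$$
At each step, first measure which subspace is occupied. A load replaces the memory. A shift acts on the second subspace by the isometry $|j\rangle|v\rangle\mapsto|i\rangle|j\rangle|v-b(j)\rangle$. A query on the third subspace measures $(i,j,v)$, outputs $g(i,j,v)$ and resets. The remaining transitions only reset. Since $d\le n$, the dimension is at most $1+d^2+nd^2\le2n^3$.

*Reduced models.* Let $\sigma_a$ and $\tau_{i,z}$ be the memory states of a reduced model. By (11), every state $(i,0)$ answers every query with a fair coin. These $n$ states also agree in all their transitions, so they are causally equivalent. They therefore share one memory state $\tau_0$.

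Now take $i\ne i'$ and nonzero $z,z'$. Each of these polynomials has fewer than $d/2$ roots. So the prescriptions
$$g(i,j,z(j))=+1,\qquad g(i',j,z'(j))=-1\qquad\text{for all }j$$
extend to a function obeying (11). This query distinguishes $\tau_{i,z}$ from $\tau_{i',z'}$ with certainty, so their supports are orthogonal.

Let $S_i$ project onto the closed span of the supports of all $\tau_{i,z}$ with $z\ne0$. The $n$ projectors $S_i$ are mutually orthogonal. Fix an $i$ with $\operatorname{Tr}[S_i\tau_0]\le1/n$.

Let $\Lambda_b$ be the channel applied on input $\mathrm{shift}(i,b)$, and put $M_b=\Lambda_b^\dagger(\mathbb 1-S_i)$. Then $0\le M_b\le\mathbb 1$, and
$$\operatorname{Tr}[M_b\sigma_a]=0\quad(a\ne b),\qquad\operatorname{Tr}[M_a\sigma_a]\ge1-1/n .$$

Number the elements of $\mathcal A$ from $1$ to $2^n$. Let $P_a$ project onto the closed span of the supports of $\sigma_1,\dots,\sigma_a$, with $P_0=0$. We have $M_aP_{a-1}=0$, and so $M_a\le\mathbb 1-P_{a-1}$. Therefore
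$$\operatorname{Tr}[(P_a-P_{a-1})\sigma_a]=\operatorname{Tr}[(\mathbb 1-P_{a-1})\sigma_a]\ge1-1/n .$$
The orthogonal projectors $P_a-P_{a-1}$ thus recover $a$ from $\sigma_a$ with error at most $1/n$. The Holevo and Fano inequalities give $H(\mathbb E_a\sigma_a)\ge n-2$.

With probability $1-2/n$ the last input was a uniform load. By concavity,
$$H(\rho)\ge(1-2/n)(n-2)\ge n-4 .\qquad∎$$

**Proof of the Corollary.** Take the process of Lemma 1 with $\eta=1$ and $K\ge\kappa^2$, and drop the blank symbol. For the models considered there, $\rho_0$ is pure, so (3) gives
$$H(\rho)=\log3+\tfrac13\big[H(\rho_1)+H(\rho_2)\big].$$
The unreduced model has $H(\rho_2)\le\log K$. For a model with one vector per machine state, (5) gives, for independent uniform $F$ and $F'$,
$$\operatorname{Tr}\rho_2^2\le\frac{\mathbb E|F\cap F'|^2}{\kappa^2}\le\frac1K+\frac{\kappa^2}{K^2}\le\frac2K .$$
So such a model has $H(\rho_2)\ge\log K-1$. By (4) and (7), for large $t$ its entropy exceeds that of the unreduced model by at least
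$$\tfrac13\big[H(G^+)-H(G^\theta)-2\big].\tag{12}$$
Lemma 2 makes this arbitrarily large.

It remains to make all probabilities positive. Complete the machine as follows. A symbol $a$ always leads to state $a$, a symbol $\pi$ leads from $a$ to $\pi F_a$, and every other transition leads to $*$. The state is then a function of the last two symbols. On the full alphabet $\mathcal X$, put $P_\delta(x|s)=(1-\delta)P(x|s)+\delta/|\mathcal X|$. The stationary law of the last two symbols is unique at $\delta=0$, and so is continuous there.

A pure reduced model of $P_\delta$ can be restricted to the span of its vectors, which is invariant under its Kraus operators. Its dimension is then at most the number of machine states. By compactness, any sequence of such models with $\delta\to0$ has a subsequence converging to a pure model of $P$ with one vector per machine state. The lower bound above therefore holds for $\liminf_{\delta\to0}C_r(P_\delta)$.

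For the upper bound, define $A(x_3|x_1x_2)=\sqrt{P_\delta(x_3|x_1x_2)}$, multiplied by $\theta_{a,\pi^{-1}w}$ when $x_1x_2x_3=a\pi w$ with $w\in\pi F_a$. Set
$$|f(x_0x_1)\rangle=\sum_{x_2,x_3}A(x_2|x_0x_1)A(x_3|x_1x_2)|x_2x_3\rangle,$$
$$L_{x_2}=\sum_{x_3,x_4}A(x_4|x_2x_3)|x_3x_4\rangle\langle x_2x_3| .$$
Then $\sum_xL_x^\dagger L_x=\mathbb 1$ and $L_{x_2}|f(x_0x_1)\rangle=A(x_2|x_0x_1)|f(x_1x_2)\rangle$. This is a pure model of $P_\delta$ that depends continuously on $\delta$. At $\delta=0$, its vectors on allowed pasts have the same inner products as those of the unreduced model. Hence $\liminf_{\delta\to0}(C_r-C_q)$ is at least (12). ∎

**Proof of the Theorem (Range of validity).**

*Integer orders $\alpha\ge2$, and $\alpha=\infty$.* For causal states $s,s'$, let
$$F_{ss'}=\lim_{L\to\infty}\sum_{w\in\mathcal X^L}\sqrt{P(w|s)P(w|s')}.$$
The limit exists because the sum is nonincreasing in $L$. The matrix $F$ is a correlation matrix, say of unit vectors $\chi_s$, and it satisfies
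$$F_{ss'}=\sum_x\sqrt{P(x|s)P(x|s')}\,F_{sx,s'x}.$$
So $\chi_s\mapsto\sum_x\sqrt{P(x|s)}\,|x\rangle\otimes\chi_{sx}$ is an isometry. It defines the standard pure reduced model [4,5], whose stationary state we call $\rho_\chi$.

Take any pure model, and two of its vectors belonging to causal states $s$ and $s'$. Their overlap has modulus at most $F_{ss'}$, by Cauchy–Schwarz applied to the measurement of the next $L$ outputs. This is the fidelity constraint of Ref. [6].

Draw $\alpha$ independent pasts, with vectors $f_i$ and causal states $s_i$. With indices taken cyclically,
$$\operatorname{Tr}\rho^\alpha=\mathbb E\prod_i\langle f_i|f_{i+1}\rangle\le\mathbb E\prod_iF_{s_is_{i+1}}=\operatorname{Tr}\rho_\chi^\alpha .$$
Thus $H_\alpha(\rho)\ge H_\alpha(\rho_\chi)$. Letting $\alpha\to\infty$ covers the infinite order.

*All other orders.* For $\alpha=0$, use part 2 of the Central Result with $n$ large. For the rest, Lemma 1 shows that it suffices to find a pattern with $H_\alpha(G^\theta)<H_\alpha(G^+)$.

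Take $E_a=\{a,a+1\}\subset\mathbb Z_N$ with $N\ge3$, and phases $\theta_{aa}=1$ and $\theta_{a,a+1}=e^{i\varphi}$. The eigenvalues of $G^\theta$ are
$$\frac{|1+e^{i(\varphi+2\pi j/N)}|^2}{2N},\qquad j\in\mathbb Z_N,$$
and $G^+$ is the case $\varphi=0$.

If $0<\alpha\le1$, choose $N=3$ and $\varphi=\pi$. The spectra of $G^\theta$ and $G^+$ are $(\frac12,\frac12,0)$ and $(\frac23,\frac16,\frac16)$. Hence
$$H_\alpha(G^\theta)=1<\log3-\tfrac13=H(G^+)\le H_\alpha(G^+).$$

If $\alpha>1$ is not an integer, use the absolutely convergent Fourier series
$$|1+e^{i\varphi}|^{2\alpha}=\sum_{l\in\mathbb Z}c_le^{il\varphi},\qquad c_l=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+l+1)\Gamma(\alpha-l+1)} .$$
It gives
$$\operatorname{Tr}(G^\theta)^\alpha=N(2N)^{-\alpha}\sum_{j\in\mathbb Z}c_{jN}e^{ijN\varphi}.$$
For $l\ge\lceil\alpha\rceil$, the sign of $c_l=c_{-l}$ is $(-1)^{l-\lceil\alpha\rceil}$. Choose $N=\lceil\alpha\rceil+1$, so that $c_{jN}<0$ for every odd $j$. Changing $\varphi$ from $0$ to $\pi/N$ reverses the sign of exactly those terms. The trace strictly increases, so $H_\alpha$ strictly decreases. ∎
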